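# Which Regularizers Allow Lock-Free Block Coordinate Descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

A thread that updates a block of coordinates without a lock may read, or leave behind, a mixture of several proximal outputs. We ask which block regularizers tolerate this. For asynchronous stochastic block coordinate descent with variance reduction (AsySBCDVR), run with plain loads and stores, we answer the question completely for convex constraints and for the generalized Lasso. With a closed convex constraint, small step sizes guarantee convergence under every schedule if and only if the constraint is described by linear inequalities in at most two variables each. With the penalty $\|Dx\|_1$, they do so if and only if every row of $D$ has at most two nonzero entries. The positive direction gives a linear rate under optimal strong convexity. It covers all sums of bivariate convex functions, convex submodular functions and group norms. Thus the group Lasso, the fused Lasso and isotonic constraints need no lock. For the simplex, the Euclidean ball and trend filtering, the error can remain bounded away from zero however small the step size is.

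**Keywords:** block coordinate descent, lock-free, proximal operator, torn reads, variance reduction

## 1. Introduction

Stochastic methods that sample both a data point and a block of coordinates are suited to problems with many samples and many variables (Zhao et al., 2014). On shared memory one would like to run them without locks. Hardware reads and writes a single number atomically, but not a whole block. A block can therefore be *torn*, with its coordinates coming from different updates.

Most analyses exclude torn blocks. For example, Liu and Wright (2015) and Cheung et al. (2021) treat blocks of size one. Meng et al. (2017) and Traoré et al. (2023) access each block atomically. Peng et al. (2016) secure this with a lock or with two copies of the block. Wu et al. (2023) allow overwriting but require consistent reads. The closest result is that of Pedregosa et al. (2017). They allow torn blocks, provided that every coordinate is changed by an atomic addition and that the delay is at most $1/(10\sqrt\Delta)$, where $\Delta$ measures sparsity.

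Gu et al. (2016) proposed AsySBCDVR, which overwrites blocks without any lock, for the problem

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x),\qquad f=\frac1l\sum_{i=1}^l f_i,\qquad g(x)=\sum_{j=1}^k g_j(x_{\mathcal G_j}).\tag{1}$$

Here $\mathcal G_1,\dots,\mathcal G_k$ partition the coordinates, and each $g_j$ is closed, proper and convex. Their analysis follows ideal, untorn iterates. It accepts every $g_j$, and it compensates for any bounded delay by reducing the step size. But a projection does not approach the identity when the step size is reduced, so small steps need not make tearing harmless. This leads to our question: *for which $g_j$ do the actual contents of the memory converge?*

We show that the answer depends on the geometry of $g_j$.

- We introduce a strengthening of monotonicity, the *width inequality*. It holds for bivariate convex functions, convex submodular functions, $\ell_p$ norms and their sums. It implies convergence for every smooth convex $f$ and every schedule, including schedules that react to the sampled indices (Theorem 7).
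- We identify an obstruction, a *wide kink*, that defeats all small step sizes. For blocks of size $d$, it takes only $4d+1$ threads, whatever the number of blocks (Theorem 9).
- Every convex constraint and every generalized Lasso penalty falls into exactly one of these two cases (Corollary 10). For instance, when $d\ge3$ the penalty $\lambda\|x\|_2$ is safe and the constraint $\|x\|_2\le1$ is not.

Several ingredients are classical. The amplification in Theorem 9 is the mechanism of Chazan and Miranker (1969) for linear iterations. For quadratics, the link between their spectral condition and decomposition into convex bivariate terms is known (Boman et al., 2005; Malioutov et al., 2006). Tracking which faces of a box an iterate touches goes back to Tseng et al. (1990), who assume nonexpansiveness in the maximum norm. That assumption fails here, already for the projection onto a disc, and we assume no diagonal dominance of $f$. To our knowledge, the width inequality and the classification are new.

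Section 2 states the assumptions and the two geometric conditions. Section 3 describes the algorithm. Sections 4 and 5 prove convergence and non-convergence, and Section 6 concludes.

## 2. Preliminaries

**Smoothness and Optimal Strong Convexity:** Let $S$ be the solution set of (1) and $F^*$ the optimal value. Assumption 1 is always in force.

**Assumption 1.** $S\neq\emptyset$, $f$ is convex, and each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Optimal strong convexity). For some $\mu>0$ and all $x$, we have $F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,S)^2$.

**Proximal Operators:** For a closed proper convex function $h$ on $\mathbb R^d$, write

$$R=\operatorname{prox}_h,\qquad \phi(x)=\min_y\big\{h(y)+\tfrac12\|y-x\|^2\big\},\qquad r(x)=\|x-Rx\|.$$

We use the following standard facts (Moreau, 1965; Rockafellar and Wets, 1998, Chapters 7 and 12).

- The graph of $\partial h$ consists of the pairs $(Rz,z-Rz)$. The map $R$ is firmly nonexpansive: $\|Rz-Rz'\|^2\le\langle Rz-Rz',z-z'\rangle$.
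- The envelope $\phi$ is convex and $\nabla\phi=I-R$ is 1-Lipschitz, so $\phi(Rx)\le\phi(x)-r(x)^2/2$. Every convex function with a 1-Lipschitz gradient is such an envelope.
- If closed convex functions increase pointwise to $h$, their proximal operators converge pointwise to $R$. This applies to $h_\lambda(x)=\min_y\{h(y)+\|y-x\|^2/(2\lambda)\}$ as $\lambda\downarrow0$.

**Width Inequality:** For a bounded set $Z$, let $\operatorname{box}(Z)$ be the smallest closed axis-parallel box containing it. Let $w(Z)$ be the vector of its side lengths, so that $\|w(Z)\|$ is its diagonal. A *face* of a box is the subset on which one given coordinate is maximal, or minimal.

**Definition 1.** A closed proper convex $h$ satisfies the *width inequality*, written $h\in\mathcal W$, if the following holds for every finite family $(y^a,\xi^a)$ with $\xi^a\in\partial h(y^a)$. For each coordinate $i$, one can select an index $a_i$ maximizing $y^a_i$ and an index $b_i$ minimizing it, such that

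$$\sum_{i=1}^d\big(y_i^{a_i}-y_i^{b_i}\big)\big(\xi_i^{a_i}-\xi_i^{b_i}\big)\ge0.\tag{2}$$

For a family of two points, (2) is ordinary monotonicity. The class $\mathcal W$ is preserved by positive multiples, translations, dilations and the addition of affine functions.

**Wide Kinks:** Call a subspace *wide* if it has no basis of vectors with pairwise disjoint supports. A hyperplane is wide exactly when its normal has at least three nonzero entries. Indeed, among $d-1$ disjoint nonempty subsets of $d$ coordinates, at least $d-2$ are singletons.

**Definition 2.** The function $h$ has a *wide kink* if there are a pair $\xi^*\in\partial h(x^*)$, a wide subspace $W$ with orthogonal projector $P$, and a symmetric matrix $A=PAP$, such that

$$P(\xi-\xi^*)=A(y-x^*)+o(\|y-x^*\|),\qquad (I-P)(y-y')=o(\|y-y'\|)\tag{3}$$

as $(y,\xi)$ and $(y',\xi')$ tend to $(x^*,\xi^*)$ in the graph of $\partial h$.

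Condition (3) is a form of partial smoothness (Lewis, 2002), with $W$ the tangent space of the kink.

## 3. Algorithm

Outer loop $s$ of AsySBCDVR stores the snapshot $x^s$ and computes $\nabla f(x^s)$. The threads then share $m$ inner iterations, each consisting of three steps.

1. **Read:** Load the shared vector coordinate by coordinate, obtaining $\hat x$.
2. **Compute:** Draw a sample $i$ and a block $j$, uniformly and independently of the past. Form block $j$ of $v=\nabla f_i(\hat x)-\nabla f_i(x^s)+\nabla f(x^s)$.
3. **Update:** Load block $j$ coordinate by coordinate, obtaining the *input* $z$. Compute the *output* $y=\operatorname{prox}_{\eta g_j}(z-\eta v_{\mathcal G_j})$. Store $y$ coordinate by coordinate.

When all $m$ iterations have finished, the memory contents become $x^{s+1}$. The step size $\eta$ is $\gamma/L_{\max}$ in the notation of Gu et al. Theorem 7 holds unchanged with mini-batches, or with $z=\hat x_{\mathcal G_j}$.

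A *scheduler* interleaves the scalar loads and stores of the threads arbitrarily. It sees the whole past, but not future draws.

**Definition 3.** A function $h$ is *safe* if the following holds for every $m$ and every problem (1) with $g_1=\dots=g_k=h$ that satisfies Assumptions 1 and 2. For all sufficiently small $\eta$, we have $\operatorname{dist}(x^s,S)\to0$ almost surely, for every starting point and every scheduler.

## 4. Convergence Analysis

We first study a single block with the gradient frozen. The gradient and the step size can then be absorbed into $h$, and every iteration applies the same map $R$. Fix $d$ and an integer $N\ge1$. We use three notions.

1. **Round.** We write $x\to x'$ if there are inputs $z_t\in\operatorname{box}\{x,y_1,\dots,y_{t-1}\}$ and outputs $y_t=Rz_t$, for $t=1,\dots,N$, such that $x'\in\operatorname{box}\{y_1,\dots,y_N\}$. Shorter rounds are included by repeating $y_1$. Limits of rounds are rounds, also when the maps $R$ converge locally uniformly.
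2. **Orbit.** An orbit is a sequence $x^0\to x^1\to\cdots$. A *backward orbit* is a sequence $\cdots\to x^{-1}\to x^0$.
3. **Recession cone.** We put $K(\phi)=\{u:\langle\nabla\phi(x),u\rangle\le0\text{ for all }x\}$.

Lemmas 1 and 2 describe the class $\mathcal W$. A round can increase $\phi$ even when $h\in\mathcal W$. Lemmas 3–5 restrict the behaviour of orbits, and Lemma 6 deduces that $\phi$ has decreased after a fixed number of rounds. Theorem 7 then unfreezes the gradient.

**Lemma 1.** Let $h\in\mathcal W$.

(a) $\|w(RZ)\|\le\|w(Z)\|$ for every bounded set $Z$.

(b) If a box satisfies $B\subseteq\operatorname{box}(RB)$, then equality holds. In particular, $R$ maps the bounding box of any bounded set of fixed points into itself.

(c) The point $x^0$ and all outputs of the first $s$ rounds of an orbit lie in a box of diagonal at most $Ns\,r(x^0)$. Consequently,

$$\|x^s-x^0\|\le Ns\,r(x^0),\qquad \phi(x^s)\le\phi(x^0)+2(Ns)^2r(x^0)^2.\tag{4}$$

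*Proof.* (a) It suffices to treat finite $Z$. Apply (2) to the pairs $(Rz,z-Rz)$. The second factor in term $i$ is at most $w_i(Z)-w_i(RZ)$. Hence $\|w(RZ)\|^2\le\langle w(RZ),w(Z)\rangle$, which gives (a). Part (b) follows from (a).

(c) Put $B_0=\{x^0\}$ and $B_{t+1}=\operatorname{box}(\{x^0\}\cup RB_t)$. These boxes increase, and by induction the $t$-th output of the orbit lies in $B_t$. Since $Rx^0\in RB_t$, part (a) gives $\|w(B_{t+1})\|\le\|w(B_t)\|+r(x^0)$. The bound on $\phi$ follows from its smoothness. ∎

**Lemma 2.** The class $\mathcal W$ is closed under proper sums and under pointwise convergence of proximal operators. It contains the following closed proper convex functions, applied to any subset of the coordinates: (a) functions of at most two variables; (b) submodular functions; (c) the norms $\|\cdot\|_p$ for $1\le p\le\infty$.

*Proof.* For limits, approximate each pair $(Rz,z-Rz)$ using the same $z$, and pass to a subsequence on which the selected indices are constant.

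For sums, let $h\in\mathcal W$ and $R_\lambda=\operatorname{prox}_{\lambda h}$, so that $\lambda\nabla h_\lambda=I-R_\lambda$. Consider (2) for $h_\lambda$ on a finite set $Z$. For *every* selection of extreme indices, its left side is at least

$$\lambda^{-1}\langle w(Z),w(Z)-w(R_\lambda Z)\rangle,$$

which is nonnegative by Lemma 1(a). Inequalities that hold for every selection can be added. Thus sums of such envelopes lie in $\mathcal W$, and we let $\lambda\downarrow0$.

Unused coordinates contribute zero to (2). For (a)–(c), it suffices to prove (2) for the $C^1$ function $\psi=h_\lambda$, at arbitrary points on the faces of a box $[\alpha,\beta]$. Let $D_i$ be the value of $\partial_i\psi$ at the point on the upper face $i$, minus its value at the point on the lower face $i$. We must show $\sum_i(\beta_i-\alpha_i)D_i\ge0$.

(a) If at most one side has positive length, this is monotonicity. Otherwise, rescale the box to $[0,1]^2$, so that

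$$D_1=\partial_1\psi(1,a)-\partial_1\psi(0,a'),\qquad D_2=\partial_2\psi(b,1)-\partial_2\psi(b',0).$$

There is nothing to prove if both are nonnegative. By symmetry assume $D_1<0$ and $a\ge a'$, and by continuity assume $b<1$ and $b'>0$. Let $\chi(t)=\psi(t,a'+t(a-a'))$. Passing through the points $(b,a)$ and $(b',a')$, and using convexity on horizontal and vertical lines, we obtain

$$\frac{\chi(1)-\chi(b)}{1-b}\le\partial_1\psi(1,a)+(a-a')\,\partial_2\psi(b,1),$$

$$\frac{\chi(b')-\chi(0)}{b'}\ge\partial_1\psi(0,a')+(a-a')\,\partial_2\psi(b',0).$$

Since $\chi$ is convex, the first quotient is at least $\chi(1)-\chi(0)$, which is at least the second. Thus $D_1+(a-a')D_2\ge0$. This forces $D_2>0$, and hence $D_1+D_2\ge0$.

(b) Partial minimization preserves submodularity (Topkis, 1978). So $\partial_i\psi$ is nonincreasing in every other coordinate, and $D_i\ge\partial_i\psi(\beta)-\partial_i\psi(\alpha)$. The claim follows from the monotonicity of $\nabla\psi$.

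(c) The norm is invariant under sign changes and submodular on the nonnegative orthant. Both properties pass to $\psi$. Reflect coordinates so that $\beta_i\ge|\alpha_i|$, and let $\alpha^+=\max(\alpha,0)$. Every point of the box satisfies $\alpha^+\le|x|\le\beta$. Therefore

$$D_i\ge\partial_i\psi(\beta)-\partial_i\psi(\alpha^+).$$

When $\alpha_i<0$, this uses $\partial_i\psi\le0=\partial_i\psi(\alpha^+)$ on the lower face, and the right side is nonnegative. The sum is thus at least $\langle\beta-\alpha^+,\nabla\psi(\beta)-\nabla\psi(\alpha^+)\rangle\ge0$. ∎

In Lemmas 3–5, we assume $h\in\mathcal W$. The $i$-th unit vector is denoted by $e_i$.

**Lemma 3.** Suppose that $\operatorname{box}(RB)=B$. If $z\in B$ and $Rz$ lies on a face of $B$, then $z$ lies on that face.

*Proof.* Write $B=[\alpha,\beta]$. By symmetry, it suffices to rule out $z_i<(Rz)_i=\beta_i$. Choose a finite set $Z\subseteq B$ containing $z$, with $\operatorname{box}(RZ)=B$. Call $\zeta\in Z$ *tied* if $\zeta_i=(R\zeta)_i=\beta_i$.

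Suppose a tied point has $(R(\zeta-te_i))_i=\beta_i$ for some $0<t\le\beta_i-\alpha_i$. Firm nonexpansiveness then gives $R(\zeta-te_i)=R\zeta$. We replace $\zeta$ by $\zeta-te_i$, which is not tied.

Now move every remaining tied point by $-te_i$. Its output leaves the face. Apply (2) to the resulting family, and let $t\downarrow0$ along a sequence with constant selected indices. In the limit, each selected output lies on the corresponding face of $B$, and its input lies in $B$. So every term of (2) is nonpositive. The index $a_i$ belongs to an unmoved point that is not tied, so $\xi_i^{a_i}<0$. Term $i$ is therefore negative, a contradiction. ∎

**Lemma 4.** Every bounded backward orbit ends at a fixed point of $R$.

*Proof.* Call a nonempty compact set $X$ *backward invariant* if every $x'\in X$ has a predecessor $x\to x'$ in $X$. Given such a set, let $B$ be the bounding box of the compact set of all outputs of rounds that start in $X$. Backward invariance gives $X\subseteq B$, so all inputs of these rounds lie in $B$. By Lemma 1(b), $\operatorname{box}(RB)=B$.

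Suppose that an output of such a round lies on a face $\Gamma$ of $B$. Applying Lemma 3 to the first such output shows that the round starts on $\Gamma$. Hence $X\cap\Gamma$ is nonempty and backward invariant for every face $\Gamma$. In particular, $B=\operatorname{box}(X)$.

If $X$ is a single point, it is therefore fixed. Otherwise, passing to a suitable $X\cap\Gamma$ reduces the number of nonconstant coordinates. By induction, every backward invariant set contains a fixed point. Applying this to each $X\cap\Gamma$ shows that $B$ is the bounding box of a set of fixed points.

Now let $X$ be the closure of the given backward orbit. Its limit points as $s\to-\infty$ also form a backward invariant set, so one of them, say $p$, is fixed. The set of fixed points is convex. So for $0<\lambda\le1$, the box $p+\lambda(B-p)$ is again a bounding box of fixed points, and $R$ maps it into itself. This box is a neighbourhood of $p$ relative to $B$. It therefore contains some $x^s$, and then also $x^0$. Letting $\lambda\downarrow0$ gives $x^0=p$. ∎

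**Lemma 5.** Let $0\ne u\in K(\phi)$, and let $x'$ come after $x$ in an orbit. Then $u_i(x'_i-x_i)\ge0$ for some $i$ with $u_i\neq0$.

*Proof.* Normalize and reflect coordinates so that $\|u\|=1$ and $u\ge0$. Suppose that $x'_i<x_i$ on the support $J$ of $u$. Repeat the rounds from $x$ to $x'$ with the map $R'=R+\varepsilon u$, using the same convex weights in each coordinate. For small $\varepsilon>0$, the strict inequalities persist.

Let $Z$ and $Y=R'Z$ be the sets of inputs and outputs of these rounds. We have $Z\subseteq\operatorname{box}(\{x\}\cup Y)$, and $\min_Yy_i<x_i$ for $i\in J$. Hence $\min_Yy_i\le\min_Zz_i$ for $i\in J$.

Add the point $z_T=x+Tu$ to $Z$, obtaining $Z_T$. As $T\to\infty$, we have $w(Z_T)=Tu+O(1)$, and so $\|w(Z_T)\|=\langle w(Z_T),u\rangle+O(1/T)$. On the other hand, for large $T$,

$$\|w(R'Z_T)\|\ge\sum_{i\in J}u_i\Big((R'z_T)_i-\min_Yy_i\Big)\ge\langle w(Z_T),u\rangle+\langle R'z_T-z_T,u\rangle\ge\langle w(Z_T),u\rangle+\varepsilon.$$

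Since $R'$ is a translate of $R$, this contradicts Lemma 1(a). ∎

**Lemma 6.** There are $T_0$ and $\delta\in(0,1)$, depending only on $d$ and $N$, such that every orbit of every $h\in\mathcal W$ satisfies

$$\phi(x^s)\le\phi(x^0)-\delta\,r(x^0)^2\qquad\text{for all }s\ge T_0.$$

*Proof.* **Step 1: compactness.** Let $\mathcal E$ be the set of envelopes of functions in $\mathcal W$ with $\phi(0)=0$ and $r(0)=1$. Give it the metrizable topology of locally uniform convergence of gradients. It is compact, by the Arzelà–Ascoli theorem and Lemma 2. If $r(x)>0$, then the *zoom*

$$\phi_{[x]}(y)=\frac{\phi(x+r(x)y)-\phi(x)}{r(x)^2}$$

belongs to $\mathcal E$. It has the same recession cone as $\phi$, and its orbits are the rescaled orbits of $\phi$.

Let $\mathcal C$ be the set of $\phi\in\mathcal E$ that have an orbit from $0$ with $\phi(x^s)\ge0$ for all $s$. By Lemma 1(c) and a diagonal argument, $\mathcal C$ is compact. The same argument shows that, for every open set $\mathcal U\supseteq\mathcal C$, there is an integer $T$ such that every orbit satisfies

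$$\phi_{[x^0]}\notin\mathcal U\quad\Longrightarrow\quad\phi(x^j)\le\phi(x^0)-r(x^0)^2/T\ \text{ for some }1\le j\le T.\tag{5}$$

Indeed, counterexamples for $T\to\infty$ would have a limit in $\mathcal C\setminus\mathcal U$.

We claim that $\mathcal C$ is empty. Suppose not. For each cone $K$, the set $\{\phi\in\mathcal C:K(\phi)\supseteq K\}$ is compact. So Zorn's lemma gives $\phi\in\mathcal C$ whose recession cone is maximal among members of $\mathcal C$. Fix this $\phi$ and an orbit from $0$ with $\phi(x^s)\ge0$. We have $\phi(R0)\le-1/2$ and $\|R0\|=1$, so convexity gives

$$r(x^s)\,(1+\|x^s\|)\ge1/2.\tag{6}$$

**Step 2: a consequence of maximality.** There are an open set $\mathcal U\supseteq\mathcal C$ and a constant $C$ such that, for $s'\le s$,

$$\phi_{[x^s]}\in\mathcal U\ \text{ and }\ \phi(x^{s'})\le\phi(x^s)+2N^2r(x^s)^2\quad\Longrightarrow\quad\|x^{s'}-x^s\|\le C\,r(x^s).\tag{7}$$

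Otherwise there is a sequence of pairs $(s',s)$, satisfying the second hypothesis, along which

$$\phi_{[x^s]}\to\bar\phi\in\mathcal C,\qquad \frac{\|x^{s'}-x^s\|}{r(x^s)}\to\infty,\qquad \frac{x^{s'}-x^s}{\|x^{s'}-x^s\|}\to u.$$

Each zoom vanishes at $0$ and is at most $2N^2$ at the rescaled point $x^{s'}$. Convexity gives $\bar\phi(tu)\le0$ for all $t\ge0$, so $u\in K(\bar\phi)$. Also $K(\bar\phi)\supseteq K(\phi)$, and maximality yields $u\in K(\phi)$. But eventually $u_i(x^s_i-x_i^{s'})<0$ on the whole support of $u$. This contradicts Lemma 5 and proves (7).

**Step 3: the set $\mathcal C$ is empty.** Take $T$ from (5) for this $\mathcal U$. Select checkpoints $p_0=0,p_1,\dots$ along the orbit as follows. Call $p_\nu$ *critical* if $\phi_{[p_\nu]}\in\mathcal U$. In that case, let $p_{\nu+1}$ be the next point of the orbit. Otherwise, let $p_{\nu+1}$ be the point given by (5).

Suppose first that $\phi(p_\nu)$ is unbounded. Then, for infinitely many $\nu$, the value $\phi(p_{\nu+1})$ exceeds the values at all earlier checkpoints. Such a $p_\nu$ is critical. By (4) and (7), all earlier checkpoints lie within $Cr(p_\nu)$ of it. Since $r$ is 1-Lipschitz, (4) puts the entire earlier orbit within $(C+NT(1+C))\,r(p_\nu)$ of it. Zoom at these points and take a subsequential limit. We obtain a bounded backward orbit that ends at a point with $r=1$, contradicting Lemma 4.

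Suppose next that $\phi(p_\nu)\le M$ for all $\nu$. A critical checkpoint $p$ satisfies $\|p\|\le Cr(p)$, by (7) with $s'=0$. Since $\phi(y)\ge-\|y\|$,

$$r(p)^2/2\le\phi(p)-\phi(Rp)\le M+(C+1)\,r(p).$$

So the critical checkpoints and their successors form a bounded set. At a noncritical checkpoint, (4), (6) and (5) give

$$\log\frac{1+\|p_{\nu+1}\|}{1+\|p_\nu\|}\le\frac{NT\,r(p_\nu)}{1+\|p_\nu\|}\le2NT\,r(p_\nu)^2\le2NT^2\big(\phi(p_\nu)-\phi(p_{\nu+1})\big).$$

Over any run of noncritical checkpoints, the right sides sum to at most $2NT^2M$. The orbit is therefore bounded, and by (6) its residuals are bounded away from zero. A limit of its time shifts again contradicts Lemma 4. Thus $\mathcal C=\emptyset$.

**Step 4: all late times.** We can now use (5) with $\mathcal U=\emptyset$. Its conclusion is trivial when $r(x^0)=0$. So every orbit has checkpoints $p_0=x^0,p_1,\dots$, at most $T$ rounds apart, with $\phi(p_{\nu+1})\le\phi(p_\nu)-r_\nu^2/T$, where $r_\nu=r(p_\nu)$. For $a<\nu$, convexity and (4) give

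$$r_\nu^2/T\le\phi(p_a)-\phi(p_{\nu+1})\le r_a\|p_{\nu+1}-p_a\|\le NT(\nu+1-a)\,r_a^2.$$

Hence $\sum_{a<\nu}r_a^2\ge\frac{r_\nu^2}{NT^2}\sum_{i=2}^{\nu+1}\frac1i$. Any point $x^s$ between $p_\nu$ and $p_{\nu+1}$ satisfies

$$\phi(x^s)\le\phi(x^0)-\frac1T\sum_{a<\nu}r_a^2+2(NT)^2r_\nu^2.$$

Choose $\nu_0$ with $\sum_{i=2}^{\nu_0+1}1/i\ge4N^3T^5$. For $\nu\ge\nu_0$, the last term is at most $\frac1{2T}\sum_{a<\nu}r_a^2$. The lemma follows with $T_0=\nu_0T$ and $\delta=1/(2T)$. ∎

A torn snapshot may lie outside the domain of $g$. We therefore evaluate $F$ at $\bar x=\operatorname{prox}_{\eta g}(x-\eta\nabla f(x))$, which uses only the full gradient that the algorithm already computes.

**Theorem 7.** Suppose that every $g_j\in\mathcal W$, and that all blocks have size at most $d$. There are $\gamma_0,c>0$ and an integer $Q$, depending only on $d$, $k$ and $m$, such that the following holds for every $0<\eta\le\gamma_0/L$ and every scheduler. For all $J\ge1$,

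$$\min_{0\le i<J}\mathbb E\|x^{iQ}-\bar x^{iQ}\|^2\le\frac{\operatorname{dist}(x^0,S)^2}{2cJ}.\tag{8}$$

If Assumption 2 also holds, then $\operatorname{dist}(x^s,S)\to0$ almost surely, and

$$\mathbb EF(\bar x^{JQ})-F^*\le\Big(1-\frac{c\mu\eta}{2+\mu\eta}\Big)^J\,\frac{\operatorname{dist}(x^0,S)^2}{2\eta}.\tag{9}$$

*Proof.* Assume $\eta L\le1/2$. We use the forward–backward envelope of Patrinos and Bemporad (2013),

$$\Phi(x)=\min_y\Big\{f(x)+\langle\nabla f(x),y-x\rangle+g(y)+\frac{\|y-x\|^2}{2\eta}\Big\}.$$

Condition on the history up to a snapshot $x$, and let $x^+$ be the snapshot $Q$ outer loops later. Put

$$h(y)=\eta\big(f(x)+\langle\nabla f(x),y-x\rangle+g(y)\big).$$

This function is block separable, and its block terms lie in $\mathcal W$. Its envelope satisfies $\phi(x)=\eta\Phi(x)$, and $Rx=\bar x$. Write $r=\|x-\bar x\|$, and let $r_j$ be the norm of block $j$ of $x-\bar x$.

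*The frozen run.* Replay the realized draws, loads and stores, with every $v$ replaced by $\nabla f(x)$. Let $x^\circ$ be the final state. Order the iterations by the completion of their last load. Each loaded coordinate comes from the current snapshot or from an earlier output. After an outer loop in which block $j$ is drawn, every coordinate of that block comes from an output. So each such loop is a round for block $j$, with $N=m$.

Take $T_0$ and $\delta$ from Lemma 6, valid for all block sizes up to $d$. If block $j$ is drawn in at least $T_0$ of the $Q$ loops, its term of $\phi$ decreases by at least $\delta r_j^2$. Otherwise it increases by at most $2(mT_0)^2r_j^2$, by (4). The probability of the second event does not depend on the scheduler, and it tends to zero as $Q\to\infty$. We can therefore fix $Q=Q(d,k,m)$ so that

$$\mathbb E\,\phi(x^\circ)\le\phi(x)-\delta r^2/2.\tag{10}$$

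*The true run.* Below, $C$ denotes constants that depend only on $d,k,m$. Let $\Delta_t$ be the coordinatewise maximum of the absolute differences between true and frozen outputs, over the first $t$ iterations. By Lemma 1(c), the vector $\hat x$ and the snapshot used in the next iteration lie within $Qmr+\|\Delta_t\|$ of $x$. Hence $\|v-\nabla f(x)\|\le3L(Qmr+\|\Delta_t\|)$, and nonexpansiveness gives

$$\|\Delta_{t+1}\|\le2\|\Delta_t\|+3\eta L\,(Qmr+\|\Delta_t\|),\qquad\Delta_0=0.$$

Thus $\|x^+-x^\circ\|\le C\eta Lr$, and all intermediate snapshots lie within $Cr$ of $x$. Take $y=Rx^+$ in the definition of $\Phi(x^+)$. The convexity and smoothness of $f$ give

$$\eta\Phi(x^+)\le\phi(x^+)+\frac{\eta L}2\|Rx^+-x\|^2\le\phi(x^\circ)+C\eta Lr^2.$$

The last step uses $\|\nabla\phi\|\le Cr$ between $x^\circ$ and $x^+$. Combining this with (10), for $c=\delta/4$ and small enough $\gamma_0$, we obtain

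$$\mathbb E\,\Phi(x^+)\le\Phi(x)-cr^2/\eta.\tag{11}$$

*The rates.* Let $E(x)=\Phi(x)-F^*$. The smoothness and convexity of $f$, and the strong convexity of the problem defining $\Phi$, give for every $x^*\in S$

$$F(\bar x)-F^*+\frac{r^2}{4\eta}\le E(x)\le\frac{\|x-x^*\|^2-\|\bar x-x^*\|^2}{2\eta}.\tag{12}$$

Summing (11) now proves (8). Under Assumption 2, put $D=\operatorname{dist}(\bar x,S)$. Then (12) gives $\mu D^2/2\le E(x)$ and

$$E(x)\le\frac{r^2}{2\eta}+\frac{rD}\eta\le\frac{r^2}{2\eta}+\frac{r^2}{\mu\eta^2}+\frac{E(x)}2.$$

Hence $r^2/\eta\ge\frac{\mu\eta}{2+\mu\eta}E(x)$. By (11), $\mathbb E\,E(x^{JQ})$ contracts at the stated rate, which proves (9). These expectations are summable, so $r$ and $D$ tend to zero almost surely along the snapshots $x^{JQ}$. The intermediate snapshots lie within $Cr$ of these. ∎

If Step 3 of the algorithm holds a lock on its block, the same proof works for *every* convex $g$. The frozen run is then the ordinary iteration of $R$, for which the conclusions of Lemmas 1(c) and 6 are immediate. The failures in the next section are therefore caused by the absence of this lock.

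## 5. Non-convergence Analysis

Near a wide kink, an iteration acts on displacements approximately as $z\mapsto Pz+\omega$, where $\omega\in W$ is the intended descent step. We first show that torn reads can reverse this step.

A *wiring* is a finite list of iterations that specifies where each coordinate of each input is read from: the starting value, or a given earlier output. An iteration is *clean* if it reads the starting value in all coordinates.

**Lemma 8.** Let $W\subseteq\mathbb R^d$ be wide. There are a wiring, a unit vector $u\in W$ and a vector $q$ with $\langle q,u\rangle\le-4$, such that the following holds for every $\omega\in W$. When the wiring is run with the map $z\mapsto Pz+\omega$ from the starting value $0$, its last output is $2\omega+\langle q,\omega\rangle u$.

*Proof.* Let $|P|$ be the entrywise absolute value of $P$. Split $P$ into irreducible diagonal blocks. Since $W$ is wide, some block $P'$ has rank at least two. Its range then contains a vector $y\ne0$ with a zero entry, and $\langle|y|,|P'||y|\rangle\ge\|y\|^2$. If the spectral radius of $|P'|$ were at most one, $|y|$ would be a Perron vector with a zero entry, which is impossible. So $|P|$ has an eigenvalue $\rho>1$. Choose a coordinate $i$ in the support of a corresponding eigenvector, and put $\omega_0=Pe_i\neq0$.

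Define $B_0=\operatorname{box}\{0,\omega_0\}$ and $B_{t+1}=\operatorname{box}(PB_t+\omega_0)$. The box $B_t$ has centre $(t+\frac12)\omega_0$ and side lengths $|P|^{t+1}e_i$. Its lower endpoint in coordinate $i$ is therefore

$$(t+\tfrac12)P_{ii}-\tfrac12\big(|P|^{t+1}\big)_{ii}.$$

For odd $t$, the entry $(|P|^{t+1})_{ii}$ is at least a positive constant times $\rho^{t+1}$. Fix $t\geq1$ such that the endpoint is at most $-4$.

The wiring begins with two clean iterations, the first of which we call the *spare*. Layer 0 consists of the starting value and the second clean output. For $1\le t'\le t$, layer $t'$ has $2d$ iterations, one for each face of $B_{t'}$. When $\omega=\omega_0$, each of them assembles from the previous layer a vertex of $B_{t'-1}$ whose image lies on its face. We keep these choices for all $\omega$.

The last iteration reads coordinate $i$ from the member of layer $t$ assigned to the lower face $i$. It reads all other coordinates from the spare. Its input is $\omega+\lambda(\omega)e_i$, where $\lambda$ is linear and $\lambda(\omega_0)\le-4-P_{ii}\le-4$. Its output is $2\omega+\lambda(\omega)\omega_0$. Take $u=\omega_0/\|\omega_0\|$, and define $q$ by $\langle q,\omega\rangle=\|\omega_0\|\lambda(\omega)$. ∎

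Let $N_0=2dt+3$ be the number of iterations in this wiring.

**Theorem 9.** Let all blocks have size $d$, and let $k\ge1$.

(a) Suppose that $g_1$ has a wide kink. There are a strongly convex quadratic $f$, with $l=1$, and constants $\varepsilon,\eta_1>0$ with the following property. For every $m\ge8kN_0$ and every $0<\eta\le\eta_1$, there are a scheduler on $4d+1$ threads and starting points arbitrarily close to $S$ for which, almost surely,

$$\limsup_{s\to\infty}\operatorname{dist}(x^s,S)\ge\varepsilon/2.$$

(b) Suppose that $g_1$ is the indicator of a wide subspace, and that $f(x)=\frac12\|x\|^2$ with $l=1$. For some $m$ and enough threads, there is a schedule, fixed in advance and independent of all draws, with the following property. For every sufficiently small $\eta$, the sequence $\mathbb Ex^s$ is unbounded for some feasible $x^0$.

*Proof of (a).* We give the other blocks the separate objective $\frac12\|\cdot\|^2$, and write $x$ for block 1 only. Translate so that $x^*=0$ in Definition 2. With $u$ and $q$ from Lemma 8, put

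$$\sigma=\|A\|+1,\qquad H=\sigma(2I-uu^\top),\qquad f(x)=-\langle\xi^*,x\rangle+\tfrac12\langle x,(H-A)x\rangle.$$

Then $f$ is strongly convex, and $f+g_1$ is minimized at $0$.

*Executing the wiring.* Iterations that draw another block are completed at once. Iterations that draw block 1 are assigned to the positions of the wiring in order. The two clean iterations are suspended before their stores. The members of a new layer are suspended after their draws, until the layer is full.

We then go through the coordinates one at a time. The members of the previous layer store the coordinate one after another, and each member of the new layer loads it when the prescribed value is in memory. The last iteration reads in the same way from layer $t$ and the spare, and then stores its whole output. At most two layers and the spare are in progress at any time, so $4d+1$ threads suffice.

If the $m$ iterations run out before the last position is filled, we complete the suspended iterations, with the spare last. The net effect is then one clean step.

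*Linearization.* Let the wiring start at $x$, with $\xi\in\partial g_1(x)$. All estimates refer to the limit $(x,\xi,\eta)\to(0,\xi^*,0)$. An iteration with input $z$ and output $y$ satisfies

$$z-y=\eta\big(\xi_y+\nabla f(\hat x)\big),\qquad\xi_y\in\partial g_1(y).\tag{13}$$

Consider first a clean iteration. Since $x=\operatorname{prox}_{\eta g_1}(x+\eta\xi)$, we have $\|y-x\|\le\eta\|\xi+\nabla f(x)\|$. So $(y,\xi_y)\to(0,\xi^*)$, by (13). Applying $P$ to (13) and using both parts of (3) gives $y-x=O(\eta\|x\|)$.

By nonexpansiveness and induction along the wiring, the same bound holds for every output. Then (13) gives $\xi_y-\xi^*=O(\|x\|)$, so (3) applies to every output. Hence $P(\xi_y+\nabla f(\hat x))=PHx+o(\|x\|)$, and

$$y-x=P(z-x)+\omega+o(\eta\|x\|),\qquad\omega=-\eta PHx.$$

Write $Px=au+b$ with $b\perp u$, so that $\omega=-\eta\sigma(au+2b)$. Consider the cone given by $a>0$ and $\|b\|\le a/(4\|q\|)$. By (3), $(I-P)x=o(\|x\|)$, so $\|x\|\le2a$ in this cone. Up to errors $o(\eta a)$, a clean step gives

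$$a'=(1-\eta\sigma)a,\qquad b'=(1-2\eta\sigma)b.$$

By Lemma 8, and up to the same errors, a completed wiring gives

$$a'=a-\eta\sigma\big(2a+\langle q,au+2b\rangle\big)\ge(1+\tfrac32\eta\sigma)a,\qquad b'=(1-4\eta\sigma)b.$$

Thus, for $(x,\xi)$ in a small neighbourhood of $(0,\xi^*)$ and $\eta\le\eta_1$, both operations preserve the cone. A clean step multiplies $a$ by a factor in $[1-2\eta\sigma,1]$. A completed wiring multiplies it by a factor in $[1+\eta\sigma,2]$. The new pair $(x',\xi')$ lies within $O(a)$ of $(0,\xi^*)$. We can therefore fix $\varepsilon>0$, independent of $\eta$, so that the new pair stays in the neighbourhood whenever $a\le2\varepsilon$.

Suitable starting points exist. For $x=\operatorname{prox}_{g_1}(\xi^*+\theta(I+A)u)$ with $\theta\downarrow0$, condition (3) gives $Px=\theta u+o(\theta)$, so $x$ lies in the cone.

*The scheduler.* When block 1 is drawn and no wiring is in progress, start a wiring if $a<\varepsilon$, and take a clean step otherwise. Then $a\le2\varepsilon$ after every operation. If $a$ reaches $\varepsilon$ during an outer loop, that loop ends with $a\ge(1-2\eta\sigma)^2\varepsilon\ge\varepsilon/2$.

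In any other outer loop, let $n_1$ be the number of draws of block 1. For small $\eta_1$, the quantity $\log a$ increases by at least

$$\eta\sigma\Big(\tfrac12\Big\lfloor \frac{n_1}{N_0}\Big\rfloor-3\Big)\ge\eta\sigma\Big(\frac{n_1}{2N_0}-\frac72\Big).$$

The counts $n_1$ are independent and identically distributed, with mean $m/k\ge8N_0$. By the strong law of large numbers, $a$ reaches $\varepsilon$ in infinitely many outer loops, almost surely. This proves (a).

*Proof of (b).* Replace each iteration of the wiring by a team of $M$ iterations moving in lockstep, and let $m=MN_0$. Use the timing described above, regardless of the draws, with the teams storing in the same order on every coordinate. On block 1, a team acts as a single iteration, except with probability $(1-1/k)^M$, when it does nothing. Every outer loop ends with a complete output or the unchanged block, so block 1 stays in $W$.

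The outer loops therefore multiply block 1 by independent, identically distributed operators $I-\eta G+O(\eta^2)$ on $W$. These operators range over a finite family that does not depend on $M$. With probability at least $1-N_0(1-1/k)^M$, we have $G=2I+uq^\top$, which has the eigenvalue $2+\langle q,u\rangle\le-2$. So for large $M$, the operator $\mathbb EG$ has an eigenvalue with negative real part. For all small $\eta$, the mean operator then has spectral radius greater than one. ∎

Part (b) applies to the constraint $x_1+x_2+x_3=0$. So a guarantee for ideal iterates, such as that of Gu et al., does not transfer to the memory contents, even when the delays are bounded and independent of the draws.

**Corollary 10.**

(a) The indicator of a nonempty closed convex set $C\subseteq\mathbb R^d$ is safe if and only if $C$ is an intersection of closed half-spaces, possibly infinitely many, each involving at most two coordinates.

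(b) The function $\|Dx\|_1$ is safe if and only if every row of $D$ has at most two nonzero entries.

*Proof.* Under either condition, the function is a finite sum of closed convex functions of at most two variables. It is safe by Lemma 2 and Theorem 7. If the condition fails, we find a wide kink and apply Theorem 9(a).

(a) Let $V$ be the direction space of the affine hull of $C$. If $V$ is wide, take $x^*$ in the relative interior, with $\xi^*=0$, $W=V$ and $A=0$.

Otherwise $V$ has an orthonormal basis with disjoint supports. Let $t_1,\dots,t_p$ be the corresponding coordinates on the affine hull. The hull is cut out by equations in at most two coordinates of $x$. On it, each $t_a$ is an affine function of a single coordinate of $x$.

By Alexandrov's theorem (Rockafellar and Wets, 1998, Theorems 13.2 and 13.51), a dense set of relative boundary points $x^*$ has the following property. There are a unit normal $\nu\in V$ and a symmetric operator $A$ on $W=V\cap\nu^\perp$, extended by zero, such that every outer unit normal $\nu_y\in V$ at a relative boundary point $y$ satisfies

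$$\nu_y=\nu+A(y-x^*)+o(\|y-x^*\|).\tag{14}$$

The supporting half-spaces at these points cut out $C$ within its affine hull. Indeed, by density, any exterior point of the hull is joined to a relative interior point by a segment through such an $x^*$. The half-space at $x^*$ then excludes it.

So if the condition in (a) fails, some such $\nu$ involves at least three of the $t_a$. Disjointly supported vectors of $V$ involve disjoint sets of the $t_a$, so $W$ is wide. Take $\xi^*=\nu$. A nearby subgradient lies in $\lambda\nu_y+V^\perp$ with $\lambda\to1$, so (14) gives the first part of (3). The second part follows from $\langle\nu_y,y'-y\rangle\le0\le\langle\nu_{y'},y'-y\rangle$ and $\nu_y,\nu_{y'}\to\nu$.

(b) Let $\nu$ be a row with at least three nonzero entries, and let $W=\nu^\perp$. Choose $x^*\in W$ outside all the other hyperplanes defined by rows of $D$. Near $x^*$, the function equals $\kappa|\langle\nu,x\rangle|+\langle\xi^*,x\rangle$ for some $\kappa>0$ and some $\xi^*$. Near $(x^*,\xi^*)$, the graph of its subdifferential is $W\times(\xi^*+W^\perp)$. Thus (3) holds with $A=0$. ∎

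## 6. Conclusion

Whether a block can be overwritten without a lock depends on its regularizer. Blocks of size at most two are always safe. So are overlapping and sparse group Lasso penalties within a block, total variation on any graph, and order constraints. For blocks of size at least three, the simplex, the $\ell_1$ and $\ell_2$ balls, and the $\ell_1$ norm of second differences are unsafe.

The constants in Theorem 7 are uniform over the regularizer and the data. They come from compactness and are not explicit, so the theorem makes no claim about parallel speedup. The schedules in Theorem 9 keep several updates of one block in progress together, so they do not exclude convergence when the delay is much smaller than the number of blocks. We also leave open the classification of functions that satisfy neither Definition 1 nor Definition 2.
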